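# An Optimal Batch Multiplication Algorithm for Inference in Binary and Ternary Neural Networks: $n^{1/2-\varepsilon}$ Vectors for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a binary or ternary neural network is dominated by products of real vectors with fixed weight matrices. After an $n\times n$ matrix has been indexed, one such product takes $O(n^2/\log n)$ additions, and this is optimal. We prove that, for every fixed $\varepsilon>0$, **a whole batch of $n^{1/2-\varepsilon}$ vectors takes $O(n^2/\log n)$ operations in total**. The algorithm is deterministic and exact, and it applies to every binary or ternary matrix. For ternary matrices its index uses $\log_2 3+o(1)$ bits per weight. For batches of size $n^{o(1)}$, even the optimal leading constant is the same as for a single vector.

The main ingredient is a fast rectangular multiplication algorithm that leaves the weights unencoded: apart from lower-order work, it multiplies each block of the original matrix by one vector. The exponent $1/2$ equals the dual exponent of matrix multiplication.

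## 1. Introduction

Networks with weights in $\{0,1\}$ or $\{-1,0,1\}$, such as 1.58-bit language models (Ma et al., 2024), replace most multiplications by additions. Dehghankar, Erfanian and Asudeh (2024) asked how much more can be saved by preprocessing the trained weights. Their algorithm RSR++ multiplies a real vector by an indexed $n\times n$ matrix in $O(n^2/\log n)$ time. A counting argument shows that no linear circuit does asymptotically better on most matrices.

A deployed layer, however, usually receives many vectors together, such as the tokens of a prompt or the requests of several users. Two kinds of algorithms are available for a batch of $b$ vectors.¹

| Method | Batch size | Total cost |
|---|---|---|
| Index the matrix and process each vector (Lupanov, 1956; Pippenger, 1980; RSR++) | any | $O(bn^2/\log n)$ operations |
| Rectangular multiplication (Lee, 2026) | $b\le n^{0.172}$ | $O(n^2)$ bilinear products, plus linear operations |
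| Rectangular multiplication (Uznański, 2026; Amanov et al., 2026) | $b\le n^{1/2}$ | $n^{2+o(1)}$ operations |
| **This paper** | $b\le n^{1/2-\varepsilon}$ | $O(n^2/\log n)$ **operations** |

The two known savings do not combine directly. Fast multiplication begins by replacing the weights with linear combinations of many weights. These combinations are no longer ternary, so the saving from the index is lost.

We show that this encoding can be confined to a polynomially small fraction of the products. All other products use the original weights, each exactly once. As a result, $b\le n^{1/2-\varepsilon}$ vectors can be multiplied by any ternary matrix with

$$(1+o(1))\,\frac{n^2\log 3}{2\log(n/b^2)}$$

additions and subtractions, followed by a rescaling of the output. Almost every ternary matrix requires $(1-o(1))\,n^2\log 3/(2\log n)$ operations already for $b=1$.

¹ Appendix B reviews earlier work and identifies the techniques we borrow.

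### 1.1 Paper Organization and Summary of Contribution

- **Section 2** states the batch problem and defines *systematic schemes*, which are bilinear algorithms that use the weights unencoded.
- **Section 3** constructs systematic schemes with polynomially small overhead for every batch exponent below $1/2$ (Theorem 3.6).
- **Section 4** reduces a batch to a single pass over the weights (Theorem 4.1). It then derives the time, memory and addition bounds (Theorems 4.2 and 4.3) and the lower bound (Proposition 4.4).
- **Appendix C** contains the deferred proofs, and **Appendix D** discusses limitations. The results are asymptotic, and we report no experiments.

## 2. Preliminaries

### 2.1 Notation

Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $H_2$ is the binary entropy function. Vectors are rows, and a batch is a matrix $V$ with one vector per row. We put $h=1$ for binary weights and $h=\log 3$ for ternary weights.

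A *linear circuit* has gates $u+v$, $u-v$ and $\alpha u$, where $\alpha$ is a real constant. Running times refer to a machine with $\Theta(\log n)$-bit words and unit-cost arithmetic on real activations. Implied constants may depend on the fixed parameters $\varepsilon,\gamma,\kappa$.

### 2.2 Problem Formulation

**Problem 1 (Batch-Ternary-Matrix Product).** Preprocess a binary or ternary $n\times n$ matrix $A$ so that, given $V\in\mathbb R^{b\times n}$, the product $VA$ can be computed quickly.

**Definition 2.1 (Systematic Scheme).** An *$(m,b)$-scheme* is an identity

$$VA=\sum_\rho c_\rho(A)\,x_\rho(V)\,Y_\rho \tag{1}$$

valid for all $m\times m$ matrices $A$ and all $b\times m$ matrices $V$. Here $c_\rho,x_\rho$ are rational linear forms, and the $Y_\rho$ are fixed rational $b\times m$ matrices. We call $c_\rho$ the *multiplier* of its term.

The scheme is *systematic with redundancy $t$* if it consists of $m^2$ *raw* terms and at most $t$ *check* terms, where the multipliers of the raw terms are the $m^2$ entries of $A$.

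Identity (1) remains valid when the entries of $A$ and $V$ are replaced by blocks of compatible sizes. A raw term then multiplies by an unmodified block of $A$, which can be indexed. This leads to a second problem.

**Problem 2 (Systematic Multiplication).** Construct systematic $(m,b)$-schemes with redundancy $m^{2-\Omega(1)}$ and with $b$ as large as possible.

### 2.3 Solution Overview

We solve Problem 2 in three steps.

1. We construct a systematic scheme for a very small batch exponent.
2. We construct an approximate, non-systematic scheme whose batch exponent is close to $1/2$ and which has barely more terms than weights.
3. We show that, in a high Kronecker power of the second scheme, every multiplier is a short combination of original weights and a few stored checks.

After these combinations are expanded, a typical weight occurs in only a small number of terms. Those terms form a small batch, which the first scheme handles with one use of the weight.

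## 3. Preprocessing: Index Construction

### 3.1 Step 1: Superposing a Small Batch

**Example 3.1.** Consider

$$\sum_{i,j}A[i,j]\,(v_i+v'_j)(u_j+u'_i).$$

It contains both $\sum A[i,j]v_iu_j$ and $\sum A[i,j]v'_ju'_i$, which represent the products $vA$ and $v'A^\top$. The unwanted terms $v_iu'_i$ and $v'_ju_j$ each depend on only one index. They can therefore be cancelled using the row and column sums of $A$. ∎

Carrying this out on a Boolean cube, with many different splits of the coordinates into row and column indices, gives the following.

**Lemma 3.2.** *For every power of two $B\ge2$ and $M=B^{528}$, there is a systematic $(M,B)$-scheme with integer coefficients and redundancy $4M^2/B$.*

### 3.2 Step 2: Nearly One Product per Weight

The next lemma uses the tensor notation of Appendix A.

**Lemma 3.3.** *Let $0<\kappa<1/2$ and $\eta>0$. There are arbitrarily large $m$, and $b\ge m^\kappa$, such that $\langle m,m,b\rangle$ has border rank at most $(1+\eta)m^2$ over $\mathbb Q$.*

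Step 3 needs the factor $1+\eta$. The known bound $m^{2+o(1)}$ would not suffice for it.

### 3.3 Step 3: Undoing the Encoding

**Definition 3.4 (Local Index).** Regard the rows of a matrix as linear forms in some variables. The matrix has an *$(s,t)$-index* if there are at most $t$ linear forms, called checks, such that each row is a linear combination of at most $s$ items, each a variable or a check.

**Lemma 3.5.** *Let $0<\gamma\le1$, and let $q$ be an integer with $q^\gamma\ge2$. There are $\delta>0$ and $d_0$ with the following property. If $E$ is a rational $R\times q$ matrix of rank $q$ with $R\le(1+4^{-1/\gamma})q$, then $E^{\otimes d}$ has a $(q^{2\gamma d},\,q^{(1-\delta)d})$-index for all $d\ge d_0$.*

The three steps together solve Problem 2.

**Theorem 3.6.** *For every $0<\kappa<1/2$ there is $\delta_0>0$ such that, for all large $m$, there is a systematic $(m,\lfloor m^\kappa\rfloor)$-scheme with redundancy $O(m^{2-\delta_0})$. It can be constructed in time $m^{O(1)}$. Its coefficients can be written over a common denominator $\Delta$, with $\Delta$ and all numerators having $(\log m)^{O(1)}$ bits.*

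### 3.4 Preprocessing Algorithm

Fix $0<\gamma\le\varepsilon<1/2$, and let $b\le n^{1/2-\varepsilon}$. Put

$$\kappa=\frac1{2+\gamma},\qquad m=\lceil n^\mu\rceil,\qquad b_1=\lfloor m^\kappa\rfloor .$$

The constant $0<\mu\le\gamma/4$ is chosen so small that the scheme of Theorem 3.6 is built in time $O(n^\gamma)$.

Let $j\ge0$ be minimal with $b_1^j\ge b$, and put $s=\lceil n/m^j\rceil$. Then $j=O(1)$ and $m^j=O(mb^{2+\gamma})=O(b^2n^{3\gamma/4})$. For large $n$ it follows that

$$s\ge n^{1-\gamma}/b^2\ge n^{\varepsilon},\qquad m^js\le n+n^{1-\varepsilon}. \tag{2}$$

We clear denominators without changing the raw multipliers. In a check term, multiply each of $c_\rho,x_\rho,Y_\rho$ by $\Delta$. In a raw term, multiply $x_\rho$ by $\Delta^2$ and $Y_\rho$ by $\Delta$. The resulting integer identity computes $\Delta^3VA$.

> **Algorithm 1: Preprocess**
>
> 1. Pad $A$ with zeros to side $m^js$, and place it at the root of a tree.
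> 2. At each node of depth less than $j$, view its matrix $A'$ as an $m\times m$ block matrix. Create a child holding $c_\rho(A')$ for every term $\rho$.
> 3. Call a leaf *raw* if its path uses only raw terms. Index each raw leaf for multiplication by one vector.
> 4. Store the other leaves explicitly, and discard the matrices at internal nodes.

#### 3.4.1 Complexity Analysis

The scheme has $R=m^2(1+O(m^{-\delta_0}))$ terms. The $m^{2j}$ raw leaves are exactly the $s\times s$ blocks of the padded matrix. The other leaves contain

$$(R^j-m^{2j})s^2=O(n^2m^{-\delta_0}) \tag{3}$$

integers, each of $(\log n)^{O(1)}$ bits. Building the tree takes $O(n^2m^2)$ operations on such integers, and hence $O(n^{2+\gamma})$ time.

## 4. Inference Time: Batch-to-Matrix Multiplication

### 4.1 One Pass over the Weights

> **Algorithm 2: Multiply**
>
> 1. Pad $V$ with zeros to size $b_1^j\times m^js$, and pass it to the root.
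> 2. At an internal node, view the input $V'$ as a $b_1\times m$ block matrix. Pass $x_\rho(V')$ to child $\rho$ and receive its answer $Z_\rho$. Return $\sum_\rho Y_\rho\otimes Z_\rho$.
> 3. At a leaf, the input is a single vector of length $s$. Return its product with the matrix of that leaf.
> 4. Remove the padding from the root's answer, and divide by $\Delta^{3j}$.

Correctness follows from (1) by induction on the depth.

#### 4.1.1 Complexity Analysis

There are $R^i$ nodes at depth $i<j$. Each performs $O(Rmb_1)$ additions and integer scalings of arrays with $(mb_1)^{j-i-1}s$ entries. Since $mb_1\le m^2\le R$, the total over all internal nodes is

$$O(R^jm^2s)=O(n^2m^2/s)=O(n^{2-\varepsilon/2}).$$

By (3), standard multiplication at the non-raw leaves costs $O(n^2m^{-\delta_0})$ operations.

Every multiplication counted here is by a stored integer of $(\log n)^{O(1)}$ bits. Repeated doubling replaces it with $(\log n)^{O(1)}$ additions and subtractions. We have proved the following.

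**Theorem 4.1 (One Pass).** *Fix $0<\gamma\le\varepsilon<1/2$. There is $\delta>0$ such that, for all large $n$ and all $b\le n^{1/2-\varepsilon}$, Algorithm 2 solves Problem 1 using:*

- *exactly one vector product with each $s\times s$ block of the padded matrix $A$, where $s$ satisfies (2);*
- *$O(n^{2-\delta})$ further additions and subtractions;*
- *one division of each output by a fixed integer.*

*Apart from the blocks of $A$, the stored data occupy $O(n^{2-\delta})$ bits and are built in $O(n^{2+\gamma})$ time.*

### 4.2 Time and Memory

At the raw leaves we can use the bucketing idea of the mailman algorithm and RSR. Cut a ternary block into strips of $k=\lfloor\frac12\log_3s\rfloor$ columns. Store each row of a strip as a base-3 number in $\lceil k\log3\rceil$ bits.

To multiply by a vector $v$, add each $v_i$ to the bucket named by row $i$. Then multiply the $3^k$ bucket sums by the table of all ternary rows of length $k$. One strip takes $O(s+k3^k)=O(s)$ time.

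A block thus takes $O(s^2/\log s)$ time and $(\log3+o(1))s^2$ bits. Binary blocks are handled in base 2. Theorem 4.1 and (2) now give our main result.

**Theorem 4.2.** *Fix $\varepsilon,\gamma>0$, and let $b\le n^{1/2-\varepsilon}$. Every binary or ternary $n\times n$ matrix can be replaced, deterministically and in $O(n^{2+\gamma})$ time, by an index of $(h+o(1))n^2$ bits. From this index, its exact products with any $b$ real vectors can be computed in total time $O(n^2/\log n)$.*

The index size is optimal up to a factor $1+o(1)$, because the index determines the matrix.

### 4.3 The Leading Constant

We use the square case of a theorem of Pippenger (1980), written additively: *for fixed $N\ge1$, the product of a vector with any $s\times s$ matrix over $\{0,\dots,N\}$ can be computed with $(1+o(1))\,s^2\log(N+1)/(2\log s)$ additions.*

A ternary block is a matrix over $\{0,1,2\}$ minus the all-ones matrix, and the latter costs only $O(s)$ more operations. With these circuits at the raw leaves, Theorem 4.1 gives a total of $(1+o(1))hn^2/(2\log s)$.

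Since $\log(n/b^2)\ge2\varepsilon\log n$, inequality (2) implies

$$\log s\ge\Big(1-\frac{\gamma}{2\varepsilon}\Big)\log(n/b^2).$$

Letting $\gamma$ tend to zero proves the next theorem.

**Theorem 4.3.** *Fix $\varepsilon>0$. For every binary or ternary $n\times n$ matrix $A$ and every $b\le n^{1/2-\varepsilon}$, the map $V\mapsto VA$ can be computed with at most*

$$(1+o(1))\,\frac{h\,n^2}{2\log(n/b^2)}$$

*additions and subtractions, followed by division of the $nb$ outputs by a fixed integer.*

The following counting bound is of a classical kind. We prove it in a form that allows arbitrary real constants.

**Proposition 4.4.** *For all but an $o(1)$ fraction of the binary, respectively ternary, $n\times n$ matrices $A$, every linear circuit for $v\mapsto vA$ has at least $(1-o(1))\,hn^2/(2\log n)$ gates.*

A circuit for a batch gives one for a single vector by setting the other inputs to zero. Hence the linear circuit complexity of a batch is $\Theta(n^2/\log n)$ for almost all matrices, throughout the range $1\le b\le n^{1/2-\varepsilon}$. For $b=n^{o(1)}$ it is $(1+o(1))\,hn^2/(2\log n)$.

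## 5. Conclusion

The logarithmic saving from indexing low-bit weights and the polynomial saving from rectangular multiplication can be obtained at the same time. A binary or ternary layer can process $n^{1/2-\varepsilon}$ inputs within a constant factor of the optimal cost of one input, using asymptotically minimal storage.

# APPENDIX

## A. Background

A *tensor* is a bilinear map $T:W\times X\to Z$ of finite-dimensional rational vector spaces, or equivalently a trilinear form on $W\times X\times Z^*$. We call the three spaces the weights, inputs and outputs, and put $w(T)=\dim W$. The transpose $T^\top$ exchanges $X$ and $Z^*$. The direct sum of $k$ copies of $T$ is written $kT$.

The tensor $\langle r,c,b\rangle$ multiplies a $b\times r$ input by an $r\times c$ weight matrix. These three parameters multiply under $\otimes$, and $\langle r,c,b\rangle^\top\cong\langle c,r,b\rangle$. We write $\mathbf 1=\langle1,1,1\rangle$.

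We say that $S$ *degenerates* to $T$, written $S\unrhd T$, if linear substitutions on the three legs with coefficients in $\mathbb Q[\lambda,\lambda^{-1}]$ turn $S$ into $T+O(\lambda)$. This relation is transitive and respects $\oplus$ and $\otimes$ (Bürgisser et al., 1997, Chapter 15). A tensor $T$ has *border rank* at most $R$ if $R\mathbf 1\unrhd T$.

The *input-shared sum* $T_1\boxplus\dots\boxplus T_J$ of tensors with a common input space applies all of them to the same input, with separate weights and outputs. *Weight-shared sums* are defined symmetrically. Thus $T\otimes\langle1,L,1\rangle$ is the input-shared sum of $L$ copies of $T$, and $T\otimes\langle1,1,L\rangle$ is their weight-shared sum.

## B. Related Work

**Fixed matrices.** The $O(n^2/\log n)$ bound for one vector goes back to Lupanov (1956), and we use the sharp form of Pippenger (1980). The mailman algorithm (Liberty and Zucker, 2009) and RSR++ realize this order of growth with simple indices. Dehghankar and Asudeh (2026) and Pittet et al. (2026) develop practical kernels. Williams (2007) obtains a faster table-lookup algorithm when the vector also lies over a finite semiring.

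Uhlig (1974) showed that many copies of a Boolean function can be computed at asymptotically the worst-case cost of one. Theorem 4.3 is an analogue for linear circuits, which cannot route a request according to its value.

**Rectangular multiplication.** Coppersmith (1982) obtained $O(n^2\log^2n)$ products for $b\le n^{0.172}$, and Lee (2026) removed the logarithms. Brockett and Dobkin (1976) obtained $n^2+o(n^2)$ products for subpolynomial batches. Building on OpenAI (2026a), Uznański (2026) and Amanov et al. (2026) proved that the dual exponent is at least $1/2$. Vassilevska Williams (2026), using OpenAI (2026b), gives the matching upper bound. None of these bounds falls below $n^2$, since they all treat the weights as indeterminates.

**Borrowed techniques.**

- Lemma 3.2 uses aggregation and cancellation in the style of Pan (1978). Families of different row and column splits of one tensor appear in Strassen (1987) and Cohn et al. (2005).
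- Lemma 3.3 adapts the polynomial method of OpenAI (2026a) and Uznański (2026). Claim C.1 is the separation lemma of OpenAI (2026a) in the form due to Lü (2026). The splitting (8) is a relative of OpenAI's three-sector splitting. Li (2026) and Doğan et al. (2026) use value functions in this method. Our value function admits only conversions that preserve a $1-o(1)$ fraction of the weight dimension.
- Lemma 3.5 builds on the non-rigidity of Kronecker powers (Alman and Williams, 2017; Dvir and Liu, 2020; Alman, 2021; Kivva, 2021). We additionally need each row to read only a few checks, as in the linear data structures of Dvir et al. (2019).

To our knowledge, the use of non-rigidity to make fast multiplication systematic is new, as are Theorems 3.6 and 4.1–4.3.

## C. Proofs

### C.1 Proof of Lemma 3.2

**Separated sets.** For each $a\ge1$, a set of size $32a$ has $2^a$ subsets of size $16a$ such that $|S\setminus S'|\ge4a$ for any two distinct ones.

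To see this, greedily build a binary code of length $16a$ and distance at least $4a$. It has at least $2^{16a(1-H_2(1/4))}\ge2^a$ words. Pair up the $32a$ elements, and let each bit of a codeword select one element from its pair.

**Layout.** Write $B=2^e$. Take disjoint sets $I_1,I_2$ of sizes $32e$ and $1024e$. Choose separated sets $T_s\subseteq I_1$ for $s\in[B]$, using $a=e$. Choose separated sets $S_p\subseteq I_2$ for $p\in\{0,1\}^{I_1}$, using $a=32e$.

Cut $A$ into $2^{32e}$ square blocks $A_p$ of side $2^{512e}$. Index the rows of $A_p$ by $\{0,1\}^{S_p}$ and its columns by $\{0,1\}^{I_2\setminus S_p}$. For $g\in\Omega=\{0,1\}^{I_1\cup I_2}$, put

$$a(g)=A_p\big[g|_{S_p},\,g|_{I_2\setminus S_p}\big],\qquad p=g|_{I_1}.$$

The values $a(g)$ list every entry of $A$ exactly once.

**Superposition.** It suffices to decompose the trilinear form $\sum_{s,i,j}V[s,i]A[i,j]U[s,j]$. Let $V_{p,s}$ and $U_{p,s}$ be the parts of row $s$ of $V$ and $U$ that meet the block $A_p$. Define

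$$x_{p,s}(g)=\mathbb 1[g=p\text{ on }T_s]\;V_{p,s}[g|_{S_p}],$$

$$y_{p,s}(g)=\mathbb 1[g=p\text{ on }I_1\setminus T_s]\;U_{p,s}[g|_{I_2\setminus S_p}].$$

Put $x=\sum x_{p,s}$, $y=\sum y_{p,s}$ and $D=\sum x_{p,s}y_{p,s}$. Only $p=g|_{I_1}$ contributes to $D(g)$. Hence $D(g)$ is a sum of $B$ products, and the desired form equals $\sum_ga(g)D(g)$.

**Cancellation.** The function $xy-D$ is the sum of the cross terms $x_{p,s}y_{p',s'}$ with $(p,s)\ne(p',s')$. Such a term does not depend on the coordinates in $T_{s'}\setminus T_s$, nor on those in $S_{p'}\setminus S_p$.

Let $\Gamma\subseteq\Omega$ consist of the points that vanish on all of some set $T_{s'}\setminus T_s$ with $s\ne s'$, or on all of some set $S_{p'}\setminus S_p$ with $p\ne p'$. Then

$$|\Gamma|\le M^2\big(2^{2e-4e}+2^{64e-128e}\big)\le 2M^2/B^2 .$$

Identify points with their supports. The family $\Gamma$ is closed under taking subsets, and $xy-D$ lies in the span of the monomials $\prod_{i\in z}g_i$ with $z\in\Gamma$.

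For any $\varphi$ in this span, Möbius inversion gives the coefficient of the monomial $z$ as $\sum_{z'\subseteq z}(-1)^{|z\setminus z'|}\varphi(z')$. This involves only values of $\varphi$ on $\Gamma$. So there are integer linear forms $c_z$ such that

$$\sum_g a(g)\varphi(g)=\sum_{z\in\Gamma}c_z(A)\varphi(z)$$

for all such $\varphi$. Taking $\varphi=xy-D$ gives

$$\sum_g a(g)D(g)=\sum_g a(g)x(g)y(g)-\sum_{z\in\Gamma}c_z(A)\big(x(z)y(z)-D(z)\big).$$

The first sum on the right supplies the raw terms. The second has at most $(B+1)|\Gamma|\le4M^2/B$ terms. ∎

### C.2 Proof of Lemma 3.3

#### Conversions that preserve the weight dimension

All sequences $S=(S_d)$ of tensors below satisfy $1\le w(S_d)\le2^{O(d)}$. Write $S\rightsquigarrow T$ if there are a constant $K$ and numbers $0\le\eta_d\to0$ such that, for all large $d$ and all integers $a\ge2^{Kd}$,

$$\Big\lfloor(1+\eta_d)\,a\,\frac{w(T_d)}{w(S_d)}\Big\rfloor\,S_d\ \unrhd\ a\,T_d . \tag{4}$$

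A *product sequence* is a sequence $\mathsf M_d=\langle r_d,c_d,b_d\rangle$ for which $d^{-1}(\log r_d,\log c_d,\log b_d)$ converges. The limit is its *exponent*. We need four facts.

**(P1)** The relation $\rightsquigarrow$ is preserved, with the same $K$, by transposition and by tensoring both sides with one sequence. It is reflexive and transitive.

For transitivity, consider $S\rightsquigarrow T\rightsquigarrow U$. The intermediate number of copies in (4) is at least $\lfloor a/w(T_d)\rfloor$, which is large enough once $K$ is increased. If $w(U_d)\ge w(T_d)$, this number is at least $a$, and the larger of the two original constants $K$ suffices.

**(P2)** Suppose that $k_dS_d\unrhd\bigoplus_{\sigma\in\Sigma_d}T_{\sigma,d}$ with $|\Sigma_d|\le2^{O(d)}$. Suppose that the summands have equal weight dimensions, with total at least $(1-o(1))k_dw(S_d)$. If $T_\sigma\rightsquigarrow U$ uniformly in $\sigma$, then $S\rightsquigarrow U$.

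Indeed, produce $\lceil a/|\Sigma_d|\rceil$ copies of $U_d$ from each kind of summand. By (4), this takes the same number of copies of every summand. For large $K$, the rounding costs a factor $1+o(1)$.

**(P3)** If product sequences $\mathsf M,\mathsf M'$ have exponents $u,u'$ with $u'_1>u_1$, $u'_2>u_2$ and $u'_3<u_3$, then $\mathsf M\rightsquigarrow\mathsf M'$.

Tile the larger weight matrix by $\lceil r'_d/r_d\rceil\lceil c'_d/c_d\rceil$ smaller ones, and apply (P2).

**(P4)** For every product sequence $\mathsf M$ there is an integer $g$ with $\mathbf 1\rightsquigarrow\mathsf M_d\otimes\langle2^{gd},2^{gd},1\rangle$.

Apply Lemma 3.2 with $B=2^{ed}$ for a large constant $e$, and then use (P2) and (P3).

#### A value function

Put $\theta=\kappa/2<1/4$. Say that a tensor $T$ *yields* a vector $v\in\mathbb R^3$ with $v_1,v_2\ge0$ if

$$T^{\otimes d}\otimes\mathsf M_d\rightsquigarrow\mathsf M'_d$$

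for some product sequences with exponents $u$ and $u+v$. Define

$$f(T)=\sup\{v_3-\theta(v_1+v_2):T\text{ yields }v\}\in[-\infty,+\infty].$$

The function $f$ is invariant under isomorphism and transposition, and $f(\mathbf 1)\ge0$.

**Claim C.1.** *A direct sum of $J+\ell-1$ copies of $T_1\boxplus\dots\boxplus T_J$ degenerates to $\bigoplus_iT_i\otimes\langle1,\ell,1\rangle$. The same holds for weight-shared sums, with $\langle1,1,\ell\rangle$ in place of $\langle1,\ell,1\rangle$.*

*Proof.* We are given inputs $x_i$ and weights $a_{i,s}$, for $i\in[J]$ and $0\le s<\ell$. Let $x(t)$ be the polynomial of degree less than $J$ with $x(i)=x_i$, and put

$$a_i(t)=\sum_s a_{i,s}\big((t-i)/\lambda\big)^s .$$

Each polynomial $T_i(a_i(t),x(t))$ has degree at most $J+\ell-2$. One copy of the shared sum evaluates all these polynomials at one point, so $J+\ell-1$ copies determine them.

Now substitute $t=i+\lambda\tau$ in the $i$-th polynomial. The coefficient of $\tau^s$ is $T_i(a_{i,s},x_i)+O(\lambda)$. The second statement follows by exchanging weights and inputs. ∎

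**Claim C.2.** *Let $J\ge\max(L,2)$, assume that all $f(T_i)>-\infty$, and put $\bar f=J^{-1}\sum_if(T_i)$.*

*(a) If $T\otimes\langle1,L,1\rangle\unrhd T_1\boxplus\dots\boxplus T_J$ and every $w(T_i)=Lw(T)/J$, then $f(T)\ge\bar f-\theta\log(J/L)$.*

*(b) If $T\otimes\langle1,1,L\rangle$ degenerates to a weight-shared sum of $T_1,\dots,T_J$ and every $w(T_i)=w(T)$, then $f(T)\ge\bar f+\log(J/L)$.*

*Proof.* Let $T_i$ yield $v^{(i)}$ through sequences $\mathsf M_i,\mathsf M'_i$ with exponents $u^{(i)}$ and $u^{(i)}+v^{(i)}$. Let $u$ and $v$ be the averages over $i$. By (P1), we may assume that all coordinates of $u$ and $u+v$ exceed 1. Fix $0<\xi<1$, and put $\iota=(\xi,\xi,-\xi)$.

The $d$-th power of the shared sum is a shared sum of the tensors $T_\sigma=\bigotimes_kT_{\sigma_k}$, for $\sigma\in[J]^d$. Keep the set $\Sigma_d$ of words in which every letter $i$ occurs $e_i$ times with $|e_i-d/J|\le d^{2/3}$. By Chebyshev's inequality, $|\Sigma_d|=(1-o(1))J^d$.

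Apply Claim C.1 to these summands, with

$$\ell=\lceil J^d2^{\xi d}\rceil\ \text{ in case (a)},\qquad \ell=\lceil J^d2^{-\xi d}\rceil\ \text{ in case (b)}.$$

Compare the weight dimension of the resulting direct sum with that of the source, which consists of $|\Sigma_d|+\ell-1$ copies of the $d$-th power of the original tensor. The ratios in the two cases are

$$\frac{|\Sigma_d|}{J^d}\cdot\frac{\ell}{|\Sigma_d|+\ell-1}\qquad\text{and}\qquad\frac{|\Sigma_d|}{|\Sigma_d|+\ell-1}.$$

Both tend to 1.

Choose product sequences $\mathsf M,\mathsf M'$ with exponents $u-\iota$ and $u+v+\iota$. The summands are now independent, so we may reorder the factors within each one. By (P1) and (P3),

$$T_\sigma\otimes\mathsf M_d\ \rightsquigarrow\ \bigotimes_i\big(T_i^{\otimes e_i}\otimes\mathsf M_{i,e_i}\big)\ \rightsquigarrow\ \bigotimes_i\mathsf M'_{i,e_i}\ \rightsquigarrow\ \mathsf M'_d .$$

These conversions are uniform in $\sigma$, because $e_i/d\to1/J$ uniformly.

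In case (a), (P2) therefore gives

$$T^{\otimes d}\otimes\langle1,L^d,1\rangle\otimes\mathsf M_d\rightsquigarrow\mathsf M'_d\otimes\langle1,\ell,1\rangle .$$

So $T$ yields $v+2\iota+(0,\log(J/L)+\xi,0)$. In case (b), the same argument shows that $T$ yields $v+2\iota+(0,0,\log(J/L)-\xi)$. Let $\xi\to0$, and take suprema over the $v^{(i)}$. ∎

#### Polynomial tensors

Let $\mathcal P_k$ be the space of rational polynomials of degree less than $k$. The following three tensors have input space $\mathcal P_r$.

- $C(N,r):\mathcal P_N\times\mathcal P_r\to\mathcal P_{N+r-1}$ is polynomial multiplication.
- $H(r,c):\mathcal P_{r+c-1}^*\times\mathcal P_r\to\mathcal P_c^*$ sends $(\varphi,x)$ to the functional $y\mapsto\varphi(xy)$.
- $E_a:\mathbb Q\times\mathcal P_r\to\mathbb Q$ sends $(z,x)$ to $z\,x(a)$.

Note that $H(r,c)^\top=H(c,r)$.

Suppose that a tensor maps $W_0\times X$ into $Z_0$, for subspaces $W_0\subseteq W$ and $Z_0\subseteq Z$. Then it degenerates to the input-shared sum of the subtensor $W_0\times X\to Z_0$ and the quotient $W/W_0\times X\to Z/Z_0$. To see this, scale a complement of $W_0$ by $\lambda$ and a complement of $Z_0$ by $\lambda^{-1}$. This degeneration is the identity on $X$, so it can also be applied inside an input-shared sum.

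For $C(N+1,r)$, take $W_0$ and $Z_0$ to be the polynomials that vanish at $a$. For $H(r,c+1)$, take them to be the lines spanned by evaluation at $a$; the quotients are then dual to $(t-a)\mathcal P_{r+c-1}$ and $(t-a)\mathcal P_c$. We obtain

$$C(N+1,r)\unrhd C(N,r)\boxplus E_a, \tag{5}$$

$$H(r,c+1)\unrhd H(r,c)\boxplus E_a. \tag{6}$$

Next, let $L=N+r+c-1$ and $\mathcal A=\mathbb Q[t]/\prod_{a=1}^L(t-a)$. By the Chinese remainder theorem, $E_1\boxplus\dots\boxplus E_L$ is the multiplication map $\mathcal A\times\mathcal P_r\to\mathcal A$. Taking $W_0=\mathcal P_N$ and $Z_0=\mathcal P_{N+r-1}$ gives the subtensor $C(N,r)$.

To identify the quotient, pair $y,z\in\mathcal A$ by the coefficient of $t^{L-1}$ in the reduced product $yz$. This pairing is nondegenerate, and $\mathcal P_k^\perp=\mathcal P_{L-k}$. Hence

$$\mathcal A/\mathcal P_N\cong\mathcal P_{r+c-1}^*,\qquad \mathcal A/\mathcal P_{N+r-1}\cong\mathcal P_c^*. \tag{7}$$

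Multiplication by an input polynomial is self-adjoint for this pairing, so the quotient is $H(r,c)$. Thus

$$E_1\boxplus\dots\boxplus E_L\unrhd C(N,r)\boxplus H(r,c). \tag{8}$$

Apply (5) or (6) to $L$ copies that share their input, using the points $a=1,\dots,L$, and then apply (8). This gives

$$C(N+1,r)\otimes\langle1,L,1\rangle\unrhd C(N,r)^{\boxplus(L+1)}\boxplus H(r,c), \tag{9}$$

$$H(r,c+1)\otimes\langle1,L,1\rangle\unrhd H(r,c)^{\boxplus(L+1)}\boxplus C(N,r). \tag{10}$$

#### Growth of the value

Define

$$F(r,c)=\tfrac12f(H(r,c))+\tfrac12f(C(r+c-1,r)).$$

For $r=c=1$ both tensors are $\mathbf 1$, so $F(1,1)\ge0$. We move along the path

$$(r,r)\to(r,r+1)\to(r+1,r)\to(r+1,r+1).$$

The applications of Claim C.2 below show inductively that every value of $f$ on this path exceeds $-\infty$.

First take $N=r+c-1$, so that $L=2N$. The right sides of (9) and (10) then have $J=2N+2$ summands, each of weight dimension $N=L(N+1)/J$. Apply Claim C.2(a) to both and average:

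$$F(r,c+1)\ge F(r,c)-\theta\log\frac{r+c}{r+c-1}. \tag{11}$$

Next use (9) with $(N,r,c)$ replaced by $(r,2r,r)$, so that $L=4r-1$, and exchange weights with inputs. This exchange turns $C(k,2r)$ into $C(2r,k)$, and it turns $H(2r,r)$ into $C(2r,r)^\top$.

Consequently, $C(2r,r+1)\otimes\langle1,1,4r-1\rangle$ degenerates to a weight-shared sum of $4r$ copies of $C(2r,r)$ and one copy of its transpose. Claim C.2(b), together with $H(r+1,r)=H(r,r+1)^\top$, gives

$$F(r+1,r)\ge F(r,r+1)+\tfrac12\log\frac{4r+1}{4r-1}. \tag{12}$$

Sum (11) and (12) along the path. Since $\ln\frac{4i+1}{4i-1}\ge\frac1{2i}$, we obtain

$$F(r,r)\ge\tfrac12\sum_{i<r}\log\frac{4i+1}{4i-1}-\theta\log(2r-1)\ \ge\ \tfrac14\log r-\theta\log(2r).$$

Finally, each $E_a$ needs only one product, so (8) implies

$$(4r-2)\mathbf 1\unrhd C(2r-1,r)\boxplus H(r,r).$$

Claim C.2(a) with $L=1$ and $J=2$ gives $f((4r-2)\mathbf 1)\ge F(r,r)-\theta$. Because $\theta<1/4$, this is positive for large $r$.

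#### Extracting an algorithm

Tensoring with a power of $(4r-2)\mathbf 1$ only makes copies. So there are product sequences $\mathsf M\rightsquigarrow\mathsf M'$ whose exponents differ by a vector $v$ with $v_3>\theta(v_1+v_2)$ and $v_1,v_2\ge0$.

Tensor this conversion with its transpose. We may then assume that both sequences have square weight matrices, and that their exponents differ by $(\sigma,\sigma,\tau)$ with $\tau>\kappa\sigma\ge0$.

Choose $\sigma'>\sigma$ and $\tau'<\tau$ with $\tau'>\kappa\sigma'$. Let $\mathsf G$ be a product sequence with square weight matrices and exponent $(\sigma',\sigma',\tau')$. By (P3), $\mathsf M\rightsquigarrow\mathsf M\otimes\mathsf G$. Starting from (P4) and iterating, we get, for every fixed $j$,

$$\mathbf 1\rightsquigarrow\mathsf M_d\otimes\langle2^{gd},2^{gd},1\rangle\otimes\mathsf G_d^{\otimes j}.$$

Weight dimensions do not decrease along this chain. By (P1), one integer $K$ therefore works in (4) for all $j$.

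Take $a=4^{Kd}$, and arrange the $a$ copies as the blocks of a $2^{Kd}\times2^{Kd}$ block matrix. This gives a tensor $\langle m,m,b\rangle$ of border rank at most $(1+o(1))m^2$, where

$$\log m=(K'+j\sigma'+o(1))d,\qquad \log b\ge(j\tau'-o(1))d,$$

and $K'$ does not depend on $j$. Fix $j$ with $j\tau'>\kappa(K'+j\sigma')$, and let $d\to\infty$. ∎

### C.3 Proof of Lemma 3.5

**Composition.** If $E_1$ has an $(s_1,t_1)$-index and $E_2$ has an $(s_2,t_2)$-index, with $s_1\ge1$, then $E_2E_1$ has an $(s_1s_2,\,t_1+t_2)$-index. Its checks are those of $E_1$, together with those of $E_2$ composed with $E_1$.

After permuting rows, write

$$E=\begin{pmatrix}I\\ \Psi\end{pmatrix}\Phi$$

with $\Phi$ invertible. By Gaussian elimination, $\Phi$ is a product of a diagonal matrix and at most $q^2$ elementary row additions. Each row addition is conjugate, by a monomial matrix, to the map $G$ that replaces $z_1$ by $z_1+z_2$ and fixes the other coordinates.

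Kronecker powers respect matrix products, and powers of monomial matrices have a $(1,0)$-index. Two kinds of factors remain to be treated.

**The rectangular factor.** Put $\eta=4^{-1/\gamma}$, so that $\Psi$ has at most $\eta q$ rows. Store as a check each row of the $d$-th power that uses rows of $\Psi$ in at least $\gamma d$ positions. The number of these rows is at most

$$\sum_{i\ge\gamma d}\binom di(\eta q)^iq^{d-i}\le2^d\eta^{\gamma d}q^d=2^{-d}q^d.$$

Every other row has at most $q^{\gamma d}$ nonzero entries.

**The factor $G$.** For $g\in[q]^d$, let $S(g)$ be the set of positions holding the letter 1. For $T\subseteq S(g)$, obtain $g_T$ from $g$ by changing the letters in $S(g)\setminus T$ to 2. Then

$$(G^{\otimes d}z)(g)=\sum_{T\subseteq S(g)}z(g_T).$$

Choose $0<\xi<\min(1/q,1/6)$ with $q^2H_2(3\xi)\le1$, and put $k=\lfloor(1/q-\xi)d\rfloor$. Call $g$ *atypical* if $|S(g)|\le k$ or $|S(g)|\ge(1/q+\xi)d$. By Hoeffding's inequality, there are at most $2e^{-2\xi^2d}q^d$ atypical words.

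Store the rows of all atypical words. For each word $u$ with $|S(u)|=k$ and each $j$ with $k<j\le d$, also store

$$c_{j,u}(z)=\sum_{T\subseteq S(u)}\binom{j-|T|}{k-|T|}^{-1}z(u_T).$$

These words $u$ are atypical, so there are at most $2(d+1)e^{-2\xi^2d}q^d$ checks in total.

Now let $g$ be typical, with $j=|S(g)|$. A set $T\subseteq S(g)$ of size at most $k$ lies in exactly $\binom{j-|T|}{k-|T|}$ of the $k$-element subsets of $S(g)$. Therefore

$$(G^{\otimes d}z)(g)=\sum_{\substack{T\subseteq S(g)\\|T|>k}}z(g_T)+\sum_{\substack{U\subseteq S(g)\\|U|=k}}c_{j,g_U}(z).$$

For large $d$ we have $j-k\le3\xi d$. So this expression has at most $\sum_{i\le3\xi d}\binom di\le2^{H_2(3\xi)d}$ terms.

**The product.** After composing all factors, each row uses at most

$$q^{\gamma d}\,2^{q^2H_2(3\xi)d}\le q^{\gamma d}2^d\le q^{2\gamma d}$$

items. The number of checks is $q^d2^{-\Omega(d)}$, with constants that depend only on $q$ and $\gamma$. ∎

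### C.4 Proof of Theorem 3.6

Choose $\kappa<\kappa_0<1/2$, and then $0<\gamma\le1$ with $\kappa(1+4224\gamma)<\kappa_0$. Lemma 3.3 gives a fixed tensor $T=\langle m_0,m_0,b_0\rangle$ with $b_0\ge m_0^{\kappa_0}$ and border rank $R\le(1+4^{-1/\gamma})q$. Here $q=m_0^2$, and we may assume $q^\gamma\ge4$.

**An exact scheme.** The border decomposition expresses a polynomial $T(\lambda)=T+O(\lambda)$, of some degree $D$, as a sum of $R$ products. Let $E(\lambda)$ be the $R\times q$ matrix of its multipliers. The flattening of $T(\lambda)$ along the weight leg factors through $E(\lambda)$, and it has rank $q$ at $\lambda=0$. So $E(\lambda)$ has rank $q$ over $\mathbb Q(\lambda)$.

Factor $E(\lambda)$ once over $\mathbb Q(\lambda)$, as in Section C.3. Let $\lambda_0,\dots,\lambda_{Dd}$ be the first positive integers that avoid the zeros and poles of all nonzero rational functions in this factorization.

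Following Bini (1980), interpolate $T^{\otimes d}$ from the values $T(\lambda_i)^{\otimes d}$. This gives an exact $(m_0^d,b_0^d)$-scheme with $(Dd+1)R^d$ terms. Its multipliers are the rows of the matrices $E(\lambda_i)^{\otimes d}$.

**Expansion.** Apply Lemma 3.5 to each of these matrices, and expand every term accordingly. For large $d$, the new scheme has at most

$$(Dd+1)R^dq^{2\gamma d}\le4^dq^{(1+2\gamma)d}\le q^{(1+3\gamma)d}$$

terms. Each multiplier is now either one of the $q^d$ matrix entries or one of at most $t=(Dd+1)q^{(1-\delta)d}$ checks.

**Bundling.** Let $B$ be the power of two in $[q^{4\gamma d},2q^{4\gamma d})$, and put $M=B^{528}$. Divide the terms that have the same multiplier into bundles of size $B$, padding the last bundle with zero terms. Give every matrix entry at least one bundle, and call its first bundle *primary*. There are $q^d$ primary bundles and at most $t+q^{(1-\gamma)d}$ others.

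Now replace each entry of $A$ by an $M\times M$ block, and each entry of $V$ by a row of length $M$. A bundle becomes the product of $B$ vectors with one $M\times M$ matrix. Compute this product by Lemma 3.2.

The result is an $(m_d,b_0^d)$-scheme, where

$$m_d=m_0^dM=\Theta\big(m_0^{(1+4224\gamma)d}\big).$$

The raw terms of the primary bundles use every entry of the large matrix exactly once. The number of all other terms is at most

$$q^d\cdot\frac{4M^2}{B}+\big(t+q^{(1-\gamma)d}\big)\cdot3M^2=m_d^2\,2^{-\Omega(d)}.$$

So the scheme is systematic, with redundancy $O(m_d^{2-\delta_0})$ for some $\delta_0>0$.

Given a large $m$, take the least $d\ge1$ with $m_d\ge m$. Then $m_d=O(m)$, and $b_0^d\ge m^\kappa$ by the choice of $\gamma$. Setting the surplus entries of $A$ and $V$ to zero gives the required scheme.

**Coefficients and construction time.** Consider the following rational numbers:

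- the values, at the integers $\lambda_i=O(d)$, of the finitely many rational functions in the border decomposition and in the factorization;
- the interpolation coefficients;
- the reciprocals of the binomial coefficients used in Section C.3;
- the numbers $\pm1$.

This list has $d^{O(1)}$ members, each of $d^{O(1)}$ bits. Every coefficient of the final scheme is a sum of $2^{O(d)}$ products of $O(d)$ members. Hence a common denominator and all numerators have $d^{O(1)}=(\log m)^{O(1)}$ bits.

The initial decomposition is a fixed finite object. Every later step is an explicit operation on arrays of size $2^{O(d)}=m^{O(1)}$, including the greedy choice of the codes in Section C.1. ∎

### C.5 Proof of Proposition 4.4

Consider circuits with $L\le n^2$ gates, of which $S$ are multiplications by constants. We may assume that every gate leads to an output.

First count the circuits while ignoring the values of the constants. There are $n+2L-S$ wires, including the output wires. In a depth-first search from the outputs, exactly $L$ wires discover a new gate. Each remaining wire points to an input, to zero, or to a gate already discovered. The number of circuit shapes is therefore at most

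$$2^{O(n+L)}(n+L+1)^{n+L-S}.$$

Now fix a shape. Each entry of the computed matrix is a polynomial in the $S$ constants, of degree at most one in each.

For a binary or ternary matrix $A$, there is a polynomial of degree at most $2n^2$ in the matrix entries that equals 1 at $A$ and 0 at all other matrices over the same alphabet. Compose it with the entries computed by the shape. For the matrices $A$ that the shape can compute, these compositions are linearly independent, as evaluation at the corresponding constants shows. They have degree at most $2n^2$ in each constant. So one shape computes at most $(2n^2+1)^S$ such matrices.

Summing over $S$ and over all smaller sizes, circuits with at most $L$ gates compute at most

$$2^{(n+L)(2\log n+O(1))}$$

of the $2^{hn^2}$ matrices. For any fixed $\zeta>0$ and $L\le(1-\zeta)hn^2/(2\log n)$, this is an $o(1)$ fraction. ∎

## D. Discussion

### D.1 Advantages

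- The algorithm needs no retraining and assumes no structure in the weights.
- Theorem 4.1 treats the single-vector kernel as a black box, so any exact kernel for binary or ternary blocks can be used.
- A network with $\ell$ such layers of width $n$ processes $b\le n^{1/2-\varepsilon}$ inputs with $O(\ell n^2/\log n)$ operations, plus the $\ell nb$ evaluations of the activation function.

### D.2 Limitations

- The exponent $\delta$ is tiny and the hidden constants are enormous. We claim no speedup at present model sizes, and we do not analyze floating-point error.
- The vectors must be available together. The result does not apply to successive decoding steps of one sequence.
- For $b=n^\beta$ with $0<\beta<1/2$, our upper and lower bounds differ by the constant factor $1/(1-2\beta)$.
- Theorem 3.6 cannot hold for any $\kappa>1/2$, given the upper bound on the dual exponent of Vassilevska Williams (2026). That bound concerns arbitrary weights. Whether circuits tailored to a ternary matrix can pass the exponent $1/2$ remains open.

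### D.3 Generalization

The schemes of Theorem 3.6 do not depend on the alphabet. For weights taken from any fixed set of $k\ge2$ consecutive integers, the proofs of Theorems 4.2 and 4.3 apply with $h=\log k$. For arbitrary real weights, Algorithm 2 still reduces the batch to one vector product per block and $O(n^{2-\delta})$ further arithmetic operations.
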